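\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\textbf{Summing Private Data over Networks\\ When Privacy Levels Decay Polynomially with Distance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koufogiannis and Pappas showed how a user can share her data with a network so that a coalition at distance $d$ sees only an $\epsilon(d)$-differentially private view of it. They left open how accurately global quantities can be estimated under this guarantee. We answer this question for the sum of the users' data. We assume unbounded data in $\R^n$, honest-but-curious users, and pure privacy levels with $\epsilon(d)\le1$ and $\epsilon(d)\le L\,\epsilon(2d)$. On every network, the least mean-squared error of any interactive protocol is given, up to factors that depend only on $L$, by an entropy-weighted packing of balls. A protocol with one message per user and a final announcement attains this order. On the planar grid with $N$ users, scalar data and $\epsilon(d)=1/d$, we also find the leading constant: the optimal error is $(1+o(1))\,N\ln\ln N$. In the same setting, adding up the diffused responses has error of order $N^2$, while packing disjoint balls gives a lower bound of order only $N$.
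\end{abstract}

\section{Introduction}
Members of a social network trust each other to different degrees. Koufogiannis and Pappas \cite{KP} model this by a privacy level $\epsilon(d)$ that decreases with the distance $d$ from the owner of the data. They require that a coalition be held to the level of its closest member. Their mechanism meets this requirement and gives each recipient the accuracy of the Laplace mechanism at her own level.

One purpose of sharing data with distant users is to make network-wide statistics possible, and the accurate estimation of such statistics is posed as future work in \cite{KP}. The most basic statistic is the sum. An analyst can add up the responses that she receives, but she then pays for the noise of every distant user separately. Users who cooperate can do much better under the same privacy guarantee. We determine how much better.

Work on releasing data at several privacy levels \cite{KHP}, \cite{ARNP} concerns a single holder of the data. For sums over many holders, the lower bounds of \cite{BNO}, \cite{CSS} treat users who trust nobody. The closest work to ours is that of Ghazi, Kumar, Manurangsi and Wang \cite{GKMW}, where each user holds a bounded integer, trusts her neighbors fully, and requires one privacy level against everyone else. They bound the error from below by a packing number and from above by a fractional domination number. Privacy that improves with distance is established in \cite{CEBM} for gossip algorithms under R\'enyi privacy. In \cite{CBPK}, it is observed that Gaussian noise added low in a hierarchy also protects against observers higher up. To our knowledge, no earlier lower bound shows how the costs of nested trust radii add up. On the planar grid with $\epsilon(d)=1/d$, packing and covering arguments applied one scale at a time leave the error between orders $N$ and $N\ln N$.

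We characterize the optimal error on every network and in every dimension, up to constant factors, for unbounded real data and levels $\epsilon(d)\le1$ that drop by a bounded factor when the distance doubles. The answer reflects two competing effects. Noise that protects small neighborhoods also protects the large ones that contain them. However, a sum of many small noises is nearly Gaussian, whereas pure privacy needs exponential tails, so the tails must be restored repeatedly as the scale grows. Our main technical contribution is a proof that no interaction or correlation among the users avoids this cost. The proof measures uncertainty by the time that a Brownian motion needs to produce it. It is precise enough to give the asymptotic error $N\ln\ln N$ on the grid, including the constant.

Section~\ref{sec:problem} defines protocols and states the estimation problem. Section~\ref{sec:results} gives the characterization and a protocol that attains it. Section~\ref{sec:examples} works out two examples. The proofs are collected in the Appendix.

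\section{Problem Formulation}\label{sec:problem}
Informally, the users exchange messages so that one of them, the analyst, can estimate the sum of their data. Everything that a coalition sees along the way must respect the privacy levels of the remaining users.

\subsection{System Model}
Let $\V$ be a set of $N\ge2$ users with a metric $d_{ij}$, such as the shortest path distance or the resistance distance of a connected graph. We write $\bar d$ for the diameter, $d(i,A)=\min_{v\in A}d_{iv}$, and
\[
B(i,r)=\{v\in\V: d_{iv}<r\}.
\]
User $i$ holds an arbitrary vector $u_i\in\R^n$. For $C\subseteq\V$, let $S_C=\sum_{i\in C}u_i$.

A \emph{protocol} is a finite sequence of messages with values in standard Borel spaces. Each message has a prescribed sender and a prescribed set of receivers. It is drawn from a distribution that depends on the sender's data and on the messages that she has sent or received so far. Private coins are messages to oneself, public coins are messages to everyone, and adaptive schedules are represented with blank messages. The \emph{view} $W_A$ of a coalition $A$ consists of all messages sent or received by its members. Users follow the protocol, and there is no trusted party outside $\V$.

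\subsection{Differential Privacy}
We apply the coalition requirement of \cite{KP} to views, using pure differential privacy \cite{DMNS}. Throughout, $\epsilon:(0,\infty)\to(0,1]$ is nonincreasing.

\begin{definition}\label{def:private}
A protocol is \emph{private} if, for every user $i$, every nonempty $A\subseteq\V\setminus\{i\}$, and all inputs $u,u'$ that agree outside $i$ and satisfy $\|u_i-u_i'\|_2\le1$,
\[
\Prob_u(W_A\in E)\le e^{\epsilon(d(i,A))}\,\Prob_{u'}(W_A\in E)\quad\text{for all measurable }E.
\]
\end{definition}

The profile $\epsilon(\cdot)$ is \emph{$L$-doubling} if $\epsilon(d)\le L\,\epsilon(2d)$ for all $d>0$. For example, $\epsilon(d)=\max(1,d)^{-\alpha}$ is $2^\alpha$-doubling. This condition places no restriction on the network.

We denote by $l_\beta$ the Laplace density on $\R^n$, which is proportional to $e^{-\beta\|z\|_2}$ and has second moment $n(n+1)/\beta^2$. Adding noise whose log-density is $\beta$-Lipschitz is $\beta$-differentially private.

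\subsection{Summing Diffused Responses}
If every user runs the mechanism of \cite{KP} independently, the resulting protocol is private. User $j$ receives an unbiased response $y_{ij}$ from each $i\ne j$, and the estimate $u_j+\sum_{i\ne j}y_{ij}$ has mean-squared error
\begin{equation}\label{eq:baseline}
n(n+1)\sum_{i\ne j}\epsilon(d_{ij})^{-2}.
\end{equation}
In this scheme, each noise sample protects only one user.

\subsection{Estimating a Global Sum}
\begin{problem}
For an analyst $j\in\V$, determine
\[
\OPT_j=\inf\ \sup_u\ \E_u\|\hat s-S_\V\|_2^2,
\]
where the infimum is over all private protocols and all estimates $\hat s$ computed from the data and the view of $j$.
\end{problem}

\section{Main Results}\label{sec:results}
Subsection~\ref{sec:formula} expresses $\OPT_j$ through the geometry of the network. Subsection~\ref{sec:algorithm} describes the protocol behind the general upper bound.

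\subsection{An Entropic Packing Formula}\label{sec:formula}
A ball $B=B(i,r)$ is specified by a center and a radius $0<r\le\bar d$. Its privacy level is $\epsilon_B=\epsilon(r)$. Define
\[
\phi(x)=x\left(n+\ln\frac1x\right),\qquad\phi(0)=0.
\]
This function increases from $0$ to $n$ on $[0,1]$.

\begin{definition}
A \emph{multiscale packing} is a finite family of balls with weights $x_B\ge0$ such that:
\begin{itemize}
\item the privacy levels of any two intersecting members differ by a factor of at least two;
\item $\sum_{B\ni v}x_B\le1$ for every user $v$.
\end{itemize}
We denote by $\Lambda$ the supremum of $\sum_B\epsilon_B^{-2}\phi(x_B)$ over all multiscale packings.
\end{definition}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for every network, every dimension $n$, every $L$-doubling profile $\epsilon(\cdot)\le1$, and every analyst $j$,
\[
c\,L^{-14}\,n\Lambda\ \le\ \OPT_j\ \le\ 192\,L^{14}\,n\Lambda .
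\]
One private protocol achieves the upper bound for all analysts at once.
\end{theorem}

We have not tried to optimize the constants. To interpret $\Lambda$, let $P$ be the supremum of $\sum_B\epsilon_B^{-2}$ over families of pairwise disjoint balls. This is the analogue of the packing number of \cite{GKMW}, and unit weights show that $\Lambda\ge nP$. Spreading the weights over many scales gains the entropy term $x_B\ln(1/x_B)$. This gain is never more than doubly logarithmic.

\begin{corollary}\label{cor:packing}
Under the assumptions of Theorem~\ref{thm:main},
\[
c\,L^{-14}\,n^2P\ \le\ \OPT_j\ \le\ 192\,L^{14}\,n\bigl(3n+\ln\lceil\log_4N\rceil\bigr)P .
\]
\end{corollary}

The doubly logarithmic term is needed on the planar grid, where we determine the error asymptotically.

\begin{theorem}\label{thm:grid}
Fix $n\ge1$ and $\epsilon_*\in(0,1]$. Consider the $m\times m$ grid with the shortest path distance, $N=m^2$, and $\epsilon(d)=\epsilon_*/\max(1,d)$. As $N\to\infty$, uniformly over analysts $j$,
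\[
\OPT_j=(1+o(1))\,\frac{n\,N\ln\ln N}{\epsilon_*^2}.
\]
The upper bound is achieved for all analysts at once, using only the edges of the grid for communication.
\end{theorem}

Both lower bounds follow from Proposition~\ref{prop:forest} in Appendix~\ref{app:lower}. Variance alone cannot drive an induction over scales, because a large group may inherit heavy tails from noise that its subgroups have already paid for. We therefore attach to each posterior distribution a random Brownian time $T$ and track $-\lambda^{-1}\ln\E e^{-\lambda T}$. This quantity acts as a variance that discounts rare contributions beyond the scale $\lambda^{-1}$. Privacy prevents $T$ from being nearly constant, so the quantity grows by a definite amount each time we move to a larger group and halve $\lambda$.

\subsection{Algorithmic Implementation}\label{sec:algorithm}
We first organize the users into nested cells, in the manner of Christ's dyadic cubes \cite{Christ}. Let $r_0=\min_{i\ne v}d_{iv}$ and $\epsilon_k=\epsilon(r_k)$. The radius $r_{k+1}$ is the first number $r$ in the sequence $8r_k,8^2r_k,\dots$ for which $\epsilon(r)\le\epsilon_k/2$ or $r>\bar d$.

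Let $\mathcal N_0=\V$. For $k\ge1$, let $\mathcal N_k$ be a maximal subset of $\mathcal N_{k-1}$ with pairwise distances at least $4r_k$, and link each point of $\mathcal N_{k-1}$ to a nearest point of $\mathcal N_k$. Stop at the first $K$ with $|\mathcal N_K|=1$.

For $k<K$, the users whose links lead to the same point of $\mathcal N_k$ form a \emph{cell} $C$ of height $k$, and that point is its \emph{leader} $i_C$. Cells of different heights are regarded as distinct even if they have the same members. They form a tree under the root $\V$, which has height $K$ and is led by the point of $\mathcal N_K$. We do not count the root as a cell. For a cell of height $k$, let $w_C=w_k=\epsilon_k^{-2}$.

\begin{algorithm}[h]
\caption{Private summation. All random samples are independent.}\label{alg:sum}
\begin{algorithmic}
\For{$k=0,\dots,K-1$ and each cell $C$ of height $k$}
\State $\tilde R_C\gets\sum_DR_D$, over the children $D$ of $C$ (zero if $k=0$)
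\State $p_C\gets\min\{1,\exp(n-1-\tilde R_C/w_C)\}$
\State $R_C\gets\max\{\tilde R_C,(n-1)w_C\}+w_Cp_C$
\State $a_C\gets R_C-\tilde R_C$ and $q_C\gets\exp(-R_C/w_C)$
\State Leader $i_C$ draws $\xi_C\sim\mathcal N(0,I_n)$, $\chi_C\sim\mathrm{Bernoulli}(q_C)$ and $J_C\sim l_{\epsilon_k}$
\State $\tilde y_C\gets u_{i_C}$ if $k=0$, and $\tilde y_C\gets\sum_Dy_D$ otherwise
\State She sends $y_C=\tilde y_C+8L^7(\sqrt{a_C}\,\xi_C+\chi_CJ_C)$ to the leader of the parent of $C$
\EndFor
\State The leader of the root announces $\hat s=\sum_Cy_C$, over the cells of height $K-1$
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:sum}, each leader adds some Gaussian noise and, with probability $q_C$, a Laplace jump. The more noise a cell has inherited, the rarer its jump can be. Noise added only with a small probability was used for distributed summation in \cite{SCRCS}, and mixing in a second distribution is a known route to pure privacy \cite{LWMW}. What matters here is the choice of the probabilities across scales.

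\begin{proposition}\label{prop:alg}
For an $L$-doubling profile, Algorithm~\ref{alg:sum} is private and unbiased. Its mean-squared error is at most $192L^{14}nR$, where $R=\sum_Ca_C\le\Lambda$.
\end{proposition}

The cells and the parameters do not depend on the data. Apart from the final announcement, each user sends at most one vector to another user.

\section{Illustrative Examples}\label{sec:examples}
\subsection{Power Laws on the Planar Grid}
Fix $n$ and $\alpha>0$, and let $\epsilon(d)=\max(1,d)^{-\alpha}$ on the $m\times m$ grid. A ball of radius $r\le\bar d$ contains $\Omega(r^2)$ users, so there are $O(N/r_k^2)$ cells of height $k$. Since $a_C\le nw_C$, we get $R=O(N\sum_{k<K}r_k^{2\alpha-2})$.

For $\alpha<1$ this is $O(N)$, which matches the packing by singletons. For $\alpha>1$ it is $O(N^\alpha)$, which matches a single ball of radius $\bar d$. For $\alpha=1$, disjoint balls give only $P=\Theta(N)$, and Theorem~\ref{thm:grid} supplies the answer. Table~\ref{tab:grid} compares these rates with \eqref{eq:baseline}.

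\begin{table}[h]
\centering
\begin{tabular}{l||c|c|c}
 & $\alpha<1$ & $\alpha=1$ & $\alpha>1$\\ \hline
Sum of diffused responses & $\Theta(N^{1+\alpha})$ & $\Theta(N^2)$ & $\Theta(N^{1+\alpha})$\\ \hline
Best private protocol & $\Theta(N)$ & $(n+o(1))N\ln\ln N$ & $\Theta(N^\alpha)$
\end{tabular}
\caption{Mean-squared error on the planar grid.}\label{tab:grid}
\end{table}

\subsection{A Regular Hierarchy}
The recursion in Algorithm~\ref{alg:sum} shows where the iterated logarithm comes from. Suppose that $n=1$, that the root and every cell of positive height have four children, and that $\epsilon_k=2^{-k}$. Then $\kappa_k=R_C/w_C$ depends only on the height $k$ and satisfies
\[
\kappa_0=1,\qquad\kappa_{k+1}=\kappa_k+e^{-\kappa_k}.
\]
Hence $e^{\kappa_k}\sim k$, and a leader at height $k$ adds a jump with probability about $1/k$. Since $K=\log_4N$, we obtain $R=N\kappa_{K-1}\sim N\ln\ln N$. Adding Laplace noise in every cell would cost order $N\ln N$.

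\section{Conclusions}
For unbounded real data and doubling profiles $\epsilon(\cdot)\le1$, we determined the optimal error of summation under the coalition guarantee of \cite{KP}. The characterization holds on every network up to factors that depend on the doubling constant, and we found the exact asymptotics on the planar grid with levels proportional to $1/d$. The constants deteriorate for abrupt or exponential profiles, so our results do not close the gap between the bounds of \cite{GKMW}. We also have not treated lower bounds for bounded data, levels above one, or users who deviate from the protocol.

\appendix
\subsection{A Lower Bound for Nested Groups}\label{app:lower}
Consider a finite rooted forest whose nodes are nonempty subsets of $\V\setminus\{j\}$. The roots are disjoint, and the children of a node are disjoint subsets of it. Each node $C$ carries a number $\beta_C\in(0,1]$ and a weight $x_C\ge0$. We call the forest \emph{admissible} if:
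\begin{itemize}
\item each node $C$ has a member $i$ with $\epsilon(d(i,\V\setminus C))\le\beta_C$;
\item $\beta_C^2\le\beta_D^2/2$ whenever $D$ is a child of $C$;
\item $\sum_{C\ni v}x_C\le1$ for every user $v$.
\end{itemize}

\begin{proposition}\label{prop:forest}
For every $\theta>0$ there is $c_\theta>0$, depending only on $\theta$, such that every admissible forest and every $\delta>0$ satisfy
\begin{align}
\sum_C\frac{x_C}{\beta_C^2}\left(1+\ln\frac{\delta}{x_C}\right)&\le\left(\frac12+\theta+\frac{\delta}{c_\theta}\right)\frac{\OPT_j}{n},\label{eq:entropy}\\
\sum_C\frac{x_C}{\beta_C^2}&\le2e^8\,\frac{\OPT_j}{n^2}.\label{eq:volume}
\end{align}
Terms with $x_C=0$ are read as zero.
\end{proposition}

The proof has four steps. We describe the posterior distributions of a private protocol, introduce a measure of their spread, show that privacy increases this measure, and then argue by induction on the forest.

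\medskip\noindent\textit{Step 1: Posterior distributions.}
Call a law $\mu$ on $\R^n$ \emph{$\beta$-smooth} if $\mu(E+z)\le e^\beta\mu(E)$ for all Borel sets $E$ and all $\|z\|_2\le1$. Its coordinate marginals are then $\beta$-smooth. Splitting a shift into unit steps gives
\begin{equation}\label{eq:shift}
\mu(E+z)\ge e^{-\beta-\beta\|z\|_2}\mu(E)\quad\text{for all }z\in\R^n.
\end{equation}

Fix a private protocol and draw the inputs independently from $l_\eta$, where $\eta>0$. Regard each input as an initial message from its owner to herself. A message is \emph{internal} to $C$ if its sender and all its receivers lie in $C$. Let $\mathcal G_C$ be the $\sigma$-algebra generated by the messages that are not internal to $C$. Part (b) below is the standard product property of transcripts, which also underlies \cite{BNO}, \cite{CSS}.

\begin{lemma}\label{lem:posterior}
(a) If $i\in C\subsetneq\V$, the law of $S_C$ given $\mathcal G_C$ is almost surely $(\epsilon(d(i,\V\setminus C))+\eta)$-smooth.

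(b) Let $D_1,\dots,D_h$ be disjoint, and let $\mathcal H$ be generated by the messages internal to none of them. Given $\mathcal H$, the sums $S_{D_1},\dots,S_{D_h}$ are independent. Moreover, $S_{D_k}$ has the same law given $\mathcal H$ as given $\mathcal G_{D_k}$.
\end{lemma}

\begin{proof}
(a) Let $W$ consist of the inputs and the view of $\V\setminus C$, so that $W$ generates $\mathcal G_C$. Let $\beta=\epsilon(d(i,\V\setminus C))+\eta$ and $\|z\|_2\le1$. Shifting $u_i$ by $z$ changes the prior density by a factor of at most $e^\eta$. By privacy, it changes the law of $W$ by a factor of at most $e^{\beta-\eta}$. A change of variables in $u_i$ therefore gives
\[
\E\,g(W,S_C+z)\le e^\beta\,\E\,g(W,S_C)
\]
for every measurable $g\ge0$. Thus, almost surely, the conditional law satisfies the smoothness inequality for all rational $z$ in the unit ball. Testing against bounded continuous functions extends it to the whole ball.

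(b) Let $I_k$ list the messages internal to $D_k$, and let $H$ list the remaining ones. We show by induction on time that $I_1,\dots,I_h$ are independent given $H$. If the next message $M$ has its sender in $D_k$, its distribution depends only on $(H,I_k)$. If the sender is in none of the sets, it depends only on $H$, and we take $k=1$. In both cases, the blocks remain independent given $H$ when $I_k$ is replaced by $(I_k,M)$. If $M$ is internal to $D_k$, this completes the step. Otherwise $M$ joins $H$, and conditioning on a part of one block preserves independence.

Finally, $S_{D_k}$ is a function of $I_k$, and $\mathcal G_{D_k}$ is generated by $H$ and the other blocks. Both claims follow.
\end{proof}

\noindent\textit{Step 2: Brownian clocks.}
We use Skorokhod's embedding theorem \cite{Kallenberg}: every centered real random variable $X$ with finite variance has the law of a Brownian motion at a stopping time $T$ with $\E T=\E X^2$. Its use for sums of random variables is classical; see \cite{Strassen}. We need only the following property of the pair $(X,T)$.

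Call a random variable $T\ge0$ a \emph{clock} for $X$ if, for an independent standard normal $\xi$,
\begin{equation}\label{eq:clock}
\Prob\bigl(T<t,\ X+\sqrt{t-T}\,\xi\in E\bigr)\le\Prob\bigl(\sqrt t\,\xi\in E\bigr)
\end{equation}
for all $t>0$ and Borel sets $E$. A Skorokhod time is a clock. Indeed, by the strong Markov property, the left side is the probability that $T<t$ and the Brownian motion lies in $E$ at time $t$.

Clocks can be added. Suppose that $T_1$ is a clock for $X_1$. Suppose also that $T_2$ is a clock for $X_2$ conditionally on a $\sigma$-algebra that determines $(X_1,T_1)$. On the event $T_1<t$, apply \eqref{eq:clock} conditionally, with $t-T_1$ and $E-X_1$. Then apply it to $(X_1,T_1)$. This shows that $T_1+T_2$ is a clock for $X_1+X_2$.

\begin{definition}
Let $s\ge0$ and $\lambda>0$. A law $\mu$ on $\R$ with finite variance belongs to $\M(s,\lambda)$ if there is a pair $(X,T)$ such that $X$ has the law $\mu$ shifted to mean zero, $T$ is a clock for $X$, and
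\[
\E T\le\E X^2,\qquad\E e^{-\lambda T}\le e^{-\lambda s}.
\]
\end{definition}

\begin{lemma}\label{lem:closure}
The classes $\M(s,\lambda)$ are invariant under translation and have the following properties.
\begin{enumerate}
\item[(a)] Every law with finite variance lies in $\M(0,\lambda)$.
\item[(b)] A law in $\M(s,\lambda)$ has variance at least $s$, and lies in $\M(s,\lambda')$ for $0<\lambda'\le\lambda$.
\item[(c)] If $\mu_1\in\M(s_1,\lambda)$ and $\mu_2\in\M(s_2,\lambda)$, then $\mu_1*\mu_2\in\M(s_1+s_2,\lambda)$.
\item[(d)] A mixture of laws in $\M(s,\lambda)$ lies in $\M(s,\lambda)$ if its variance is finite.
\end{enumerate}
\end{lemma}

\begin{proof}
Translation invariance is built into the definition. Part (a) is Skorokhod's theorem, and both claims in (b) follow from Jensen's inequality. For (c), add two independent pairs.

For (d), first consider a finite mixture, translated to have mean zero. Let $I$ be the random index, and let $X_1$ be the mean of component $I$. Draw a Skorokhod time $T_1$ for $X_1$ from its conditional law given $X_1$. Given $(I,T_1)$, draw a pair $(X_2,T_2)$ that witnesses the membership of component $I$. Then $X_1+X_2$ has the mixture law, and $T_1+T_2$ is a clock for it. Moreover,
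\[
\E(T_1+T_2)\le\E X_1^2+\E X_2^2=\E(X_1+X_2)^2,\qquad
\E e^{-\lambda(T_1+T_2)}\le e^{-\lambda s}.
\]

For a general mixture $\mu$, sample its components independently. By the strong law of large numbers, some realization yields finite mixtures $\mu_h\in\M(s,\lambda)$ that converge to $\mu$ weakly and in their first two moments. Their witnesses $(X_h,T_h)$ form a tight sequence, because $\E T_h\le\E X_h^2$ is bounded. Let $(X,T)$ be a subsequential weak limit. Then $X$ has the centered law $\mu$, Fatou's lemma gives $\E T\le\E X^2$, and the bound on $\E e^{-\lambda T}$ passes to the limit. For open $E$, the event on the left of \eqref{eq:clock} is open in $(X,T,\xi)$, so the portmanteau theorem preserves \eqref{eq:clock}. Outer regularity of the Gaussian law extends it to Borel sets.
\end{proof}

\noindent\textit{Step 3: The gain from privacy.}

\begin{lemma}\label{lem:gain}
For every $\theta>0$ there is $c_\theta>0$ with the following property. If $0<\beta\le2$ and $\mu\in\M(s,\beta^2)$ is $\beta$-smooth, then
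\[
\mu\in\M\left(s+c_\theta\,\beta^{-2}e^{-(1/2+\theta)\beta^2s},\ \beta^2/2\right).
\]
\end{lemma}

\begin{proof}
Take a witness and replace $(X,T)$ by $(\beta X,\beta^2T)$, which preserves \eqref{eq:clock}. With $\kappa=\beta^2s$, we have $\E e^{-T}\le e^{-\kappa}$. By \eqref{eq:shift},
\begin{equation}\label{eq:tail}
\Prob(X>z+h)\ge e^{-2-h}\,\Prob(X>z)\qquad(z\in\R,\ h\ge0).
\end{equation}
Let $F=\{|T-\kappa|\le1\}$ and $p=1-\Prob(F)$. We first bound $p$ from below.

Put $t=\kappa+2$. On $F$ we have $1\le t-T\le3$, and we define $Y=X+\sqrt{t-T}\,\xi$ there. Let $\bar\Phi(z)=\Prob(\xi>z)$. Applying \eqref{eq:clock} to a half-line and to its complement gives
\[
\bar\Phi(z/\sqrt t)-p\ \le\ \Prob(F,\,Y>z)\ \le\ \bar\Phi(z/\sqrt t).
\]
Let $0\le a\le b$ and $h>0$. Since $\xi\ge0$ with probability $1/2$,
\[
\Prob(X>b)\le p+2\,\Prob(F,\,Y>b)\le p+2\bar\Phi(b/\sqrt t).
\]
Since $\Prob(F,\,Y-X>h)\le\bar\Phi(h/\sqrt3)$,
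\[
\Prob(X>a-h)\ge\bar\Phi(a/\sqrt t)-p-\bar\Phi(h/\sqrt3).
\]
Combining these two bounds through \eqref{eq:tail} yields
\begin{equation}\label{eq:p}
2p\ \ge\ e^{-2-(b-a+h)}\left[\bar\Phi(a/\sqrt t)-\bar\Phi(h/\sqrt3)\right]-2\bar\Phi(b/\sqrt t).
\end{equation}

Choose $a=t$, $b=(1+\theta/2)t$ and $h=2\sqrt t$, and recall that $\ln\bar\Phi(z)\sim-z^2/2$. As $t\to\infty$, the first term on the right of \eqref{eq:p} is $\exp(-(1+\theta)t/2+o(t))$. The subtracted term is $\exp(-(1+\theta)t/2-\theta^2t/8+o(t))$, which is negligible in comparison. Hence $p\ge e^{-(1/2+\theta)\kappa}$ once $t$ exceeds some $t_0(\theta)$.

For $t\le t_0$, choose $a=0$ and $h=2$ instead. Then \eqref{eq:p} gives $2p\ge\frac14e^{-4-b}-2\bar\Phi(b/\sqrt{t_0})$, which is positive for a large $b$ that depends only on $\theta$. In all cases, therefore,
\[
p\ge8c_\theta\,e^{-(1/2+\theta)\kappa}
\]
for a suitable $c_\theta>0$.

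Now let $Z=e^{-(T-\kappa)/2}$, so that $\E Z^2\le1$. Outside $F$ we have $(1-Z)^2\ge(1-e^{-1/2})^2>1/8$. Thus
\[
\E Z=\tfrac12\left(1+\E Z^2-\E(1-Z)^2\right)\le1-p/16\le e^{-p/16}.
\]
Equivalently, $\E e^{-T/2}\le e^{-(\kappa+p/8)/2}$. Undoing the scaling proves the lemma.
\end{proof}

\noindent\textit{Step 4: Induction on the forest.}

\begin{proof}[Proof of Proposition~\ref{prop:forest}]
Fix a private protocol and an estimate with worst-case error $\mathcal E$. Let $\zeta\in(0,1]$, take $\eta=\zeta\min_C\beta_C$, and multiply every $\beta_C$ by $1+\zeta$. Now $\beta_C\le2$, and the law of $S_C$ given $\mathcal G_C$ is $\beta_C$-smooth by Lemma~\ref{lem:posterior}(a). It suffices to prove both inequalities for these enlarged numbers, with $\mathcal E$ in place of $\OPT_j$. We can then let $\zeta\to0$ and take the infimum over protocols and estimates.

Let $v_C=\E\|S_C-\E[S_C\mid\mathcal G_C]\|_2^2$. Apply Lemma~\ref{lem:posterior}(b) to the children $D$ of $C$. The resulting $\mathcal H$ contains $\mathcal G_C$ and determines the inputs of all users outside the children. Hence $v_C\ge\sum_Dv_D$. Apply the same lemma to the roots. Since $j$ lies in no root, $\hat s$ is measurable with respect to the resulting $\mathcal H$, and so
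\begin{equation}\label{eq:roots}
\mathcal E\ge\sum_{C\text{ root}}v_C.
\end{equation}

We will use the following fact twice. If nonnegative numbers $b_C$ satisfy $b_C\ge\sum_Db_D$, with the sum over the children of $C$, then
\begin{equation}\label{eq:super}
\sum_Cx_Cb_C\le\sum_{C\text{ root}}b_C.
\end{equation}
To see this, write each $b_C$ as the sum of the nonnegative increments at $C$ and its descendants. The increment at a node is counted with the total weight of that node and its ancestors, which is at most one.

Inequality \eqref{eq:volume} follows from a volume argument of the type used in \cite{HT}. Let $\mu$ be $\beta$-smooth with $\beta\le2$, and let $v$ be its mean squared distance from its mean. Smoothness forces $v>0$. The Euclidean ball $E$ of radius $\rho=\sqrt{2v}$ around the mean has $\mu(E)\ge1/2$. Integrating \eqref{eq:shift} over $\|z\|_2\le e^4\rho$ gives
\[
\mathrm{vol}(E)=\int_{\R^n}\mu(E+z)\,dz\ \ge\ \tfrac12\,e^{-2-\beta e^4\rho}\,e^{4n}\,\mathrm{vol}(E).
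\]
Thus $\beta e^4\rho\ge4n-2-\ln2\ge n$. It follows that $v_C\ge n^2/(2e^8\beta_C^2)$ for every node. Together with \eqref{eq:roots} and \eqref{eq:super}, this proves \eqref{eq:volume}.

For \eqref{eq:entropy}, define from the leaves upward
\[
\tilde s_C=\sum_{D\text{ child of }C}s_D,\qquad
s_C=\tilde s_C+c_\theta\,\beta_C^{-2}e^{-(1/2+\theta)\beta_C^2\tilde s_C}.
\]
Fix one coordinate of the data. We claim that the law of this coordinate of $S_C$, given $\mathcal G_C$, almost surely lies in $\M(s_C,\beta_C^2/2)$.

Assume the claim for the children of $C$. By admissibility and Lemma~\ref{lem:closure}(b), their conditional laws lie in $\M(s_D,\beta_C^2)$. By Lemma~\ref{lem:posterior}(b), the law for $C$ given $\mathcal H$ is a translate of their convolution, so it lies in $\M(\tilde s_C,\beta_C^2)$. The law given $\mathcal G_C$ is a mixture of these laws and has finite variance, so it lies in the same class. If $C$ is a leaf, this conclusion holds by Lemma~\ref{lem:closure}(a). Lemma~\ref{lem:gain} now proves the claim for $C$.

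Summing over the coordinates gives $v_C\ge ns_C$. By \eqref{eq:roots}, the number $\Sigma=\sum_{C\text{ root}}s_C$ is at most $\mathcal E/n$.

The inequality $1+\ln z\le z$, with $z=\delta e^{-t}/x$, gives
\begin{equation}\label{eq:young}
x\left(1+\ln\frac\delta x\right)\le xt+\delta e^{-t}\qquad(x\ge0,\ t\in\R).
\end{equation}
Take $x=x_C$ and $t=(1/2+\theta)\beta_C^2\tilde s_C$, divide by $\beta_C^2$, and sum over $C$. The left side of \eqref{eq:entropy} is then at most
\[
\left(\tfrac12+\theta\right)\sum_Cx_C\tilde s_C+\frac{\delta}{c_\theta}\sum_C(s_C-\tilde s_C).
\]
The first sum is at most $\Sigma$ by \eqref{eq:super}, and the second equals $\Sigma$. This proves \eqref{eq:entropy}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:alg}}
We record the geometry of the cells and then determine how rare a Laplace jump may be.

\begin{lemma}\label{lem:cells}
A cell $C$ of height $k$ contains $B(i_C,r_k)$ and has diameter less than $16r_k$. Also, $\bar d<16r_K$. For $0\le k<K$, there are at least two cells of height $k$, we have $r_k\le\bar d$, and
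\begin{equation}\label{eq:levels}
\epsilon(16r_{k+1})\ge\frac{\epsilon_k}{2L^7}.
\end{equation}
For $1\le k<K$, we have $\epsilon_k\le\epsilon_{k-1}/2$.
\end{lemma}

\begin{proof}
By maximality, a link into $\mathcal N_k$ has length less than $4r_k$. Each user is therefore within $4(r_1+\dots+r_k)\le\frac{32}{7}r_k$ of her leader at height $k$. This gives the bounds on the diameters.

The containment is clear for $k=0$. For $k\ge1$ and $v\in B(i_C,r_k)$, the leader of $v$ at height $k-1$ is within $r_k+\frac47r_k<2r_k$ of $i_C$. Its unique nearest point in $\mathcal N_k$ is thus $i_C$, so $v\in C$.

For $k<K$ we have $|\mathcal N_k|\ge2$, and hence $r_k\le\bar d$. If also $k\ge1$, the definition of $r_k$ then forces $\epsilon_k\le\epsilon_{k-1}/2$. Finally, the choice of $r_{k+1}$ gives $\epsilon(r_{k+1}/8)>\epsilon_k/2$. Seven applications of the doubling condition yield \eqref{eq:levels}.
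\end{proof}

\begin{lemma}\label{lem:jump}
Let $\xi\sim\mathcal N(0,I_n)$, $\chi\sim\mathrm{Bernoulli}(q)$ and $J\sim l_\beta$ be independent. Suppose that $\sigma>0$ and
\[
\frac{\sqrt n}{\sigma}\le\beta\le\frac{\epsilon'}2,\qquad
q\ge\exp\left(-\sigma^2\left(\tfrac12\epsilon'^2-\beta\epsilon'-\beta^2\right)\right).
\]
Then the log-density of $\sigma\xi+\chi J$ is $\epsilon'$-Lipschitz.
\end{lemma}

\begin{proof}
Let $\gamma$ be the density of $\sigma\xi$ and let $g=\gamma*l_\beta$. The density in question is $f=(1-q)\gamma+qg$. We have $\|\nabla g\|_2\le\beta g$ and $\|\nabla\gamma(z)\|_2=\gamma(z)\|z\|_2/\sigma^2$. Thus $\|\nabla f\|_2\le\epsilon'f$ wherever $\|z\|_2\le\epsilon'\sigma^2$. For $\|z\|_2=(\epsilon'+t)\sigma^2$ with $t>0$, it suffices to show that
\begin{equation}\label{eq:need}
t\,\gamma(z)\le q(\epsilon'-\beta)\,g(z).
\end{equation}

Integration in polar coordinates gives
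\[
\frac{\gamma(0)}{l_\beta(0)}=\frac{2^{n/2}\,\Gamma(\frac{n+1}2)}{\sqrt\pi\,(\beta\sigma)^n}
=\frac{\E|\xi_1|^n}{(\beta\sigma)^n}\le1,
\]
because $(\E|\xi_1|^n)^2\le\E\xi_1^{2n}=(2n-1)!!\le n^n$. By the triangle inequality and Jensen's inequality,
\[
g(z)\ge l_\beta(z)e^{-\beta\sigma\sqrt n}\ge l_\beta(z)e^{-\beta^2\sigma^2}.
\]
Consequently,
\[
\frac{\gamma(z)}{g(z)}\le\exp\left(-\sigma^2\left(\tfrac12(\epsilon'+t)^2-\beta(\epsilon'+t)-\beta^2\right)\right)
\le q\,e^{-\sigma^2(\epsilon'-\beta)t}.
\]
Since $\sigma(\epsilon'-\beta)\ge\sigma\beta\ge1$, we have $te^{-\sigma^2(\epsilon'-\beta)t}\le1/(\sigma^2(\epsilon'-\beta))\le\epsilon'-\beta$. This proves \eqref{eq:need}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
If $\tilde R_C\le(n-1)w_C$, then $p_C=1$ and $R_C=nw_C$. Otherwise $\tilde R_C/w_C=n-1+\ln(1/p_C)$ and $R_C=\tilde R_C+w_Cp_C$. In both cases,
\begin{gather}
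R_C\ge nw_C,\qquad w_Cp_C\le a_C\le nw_C,\qquad q_C\le e^{1-n}p_C,\label{eq:params}\\
R_C=(1-p_C)\tilde R_C+w_C\,\phi(p_C).\label{eq:recursion}
\end{gather}

\emph{Privacy.} Fix $i$ and $A$. Let $C$ be the highest cell that contains $i$ and is disjoint from $A$, and let $k$ be its height. The parent of $C$ meets $A$, so $d(i,A)<16r_{k+1}$. By \eqref{eq:levels}, $\epsilon(d(i,A))\ge\epsilon_k/(2L^7)$.

The view of $A$ depends on $u_i$ only through $y_C$. The increments $a_D$ of $C$ and its descendants sum to $R_C$. Hence $(y_C-S_C)/(8L^7)$ is distributed as $\sqrt{R_C}\,\xi+\chi_CJ_C$ plus independent noise. Lemma~\ref{lem:jump} applies with $\sigma^2=R_C$, $\beta=\epsilon_k$ and $\epsilon'=4\epsilon_k$, since $R_C\ge nw_C$ and $q_C\ge e^{-3R_C/w_C}$. Therefore $y_C$ is $\epsilon_k/(2L^7)$-differentially private, as required.

\emph{Accuracy.} All noises are centered and independent. By \eqref{eq:params}, $(n+1)q_Cw_C\le2a_C$. The error is thus
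\[
64L^{14}\sum_C\bigl(na_C+n(n+1)q_Cw_C\bigr)\le192L^{14}nR.
\]

\emph{Comparison with $\Lambda$.} Mark each cell $C$ independently with probability $p_C$. Let $x_C$ be the probability that $C$ is marked and no cell above it is marked. Then $x_C\le p_C$, and $\sum_{C\ni v}x_C\le1$ for every $v$. Since $R$ is the sum of $R_C$ over the cells of height $K-1$, unrolling \eqref{eq:recursion} gives
\begin{equation}\label{eq:dual}
R=\sum_Cw_Cx_C\left(n+\ln\frac1{p_C}\right)\le\sum_Cw_C\,\phi(x_C).
\end{equation}
By Lemma~\ref{lem:cells}, the balls $B(i_C,r_k)\subseteq C$ with weights $x_C$ form a multiscale packing. Hence $R\le\Lambda$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:packing}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:alg}. For the lower bound, first take any nonnegative weights on the cells with $\sum_{C\ni v}x_C\le1$ for all $v$. By Lemma~\ref{lem:cells}, the cells that avoid $j$ form an admissible forest, with $\beta_C=\epsilon_k$ at height $k$. Add \eqref{eq:entropy}, with $\theta=1/2$ and $\delta=1$, to $n-1$ times \eqref{eq:volume}. This gives
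\[
\sum_{C\not\ni j}w_C\,\phi(x_C)\le c_1\frac{\OPT_j}{n},\qquad c_1=1+\frac1{c_{1/2}}+2e^8.
\]
Some cell of height $K-1$ avoids $j$. Putting weight one on it alone shows that $nw_{K-1}\le c_1\OPT_j/n$. The cells that contain $j$ contribute at most $n\sum_{k<K}w_k\le\frac43nw_{K-1}$. Therefore
\begin{equation}\label{eq:allcells}
\sum_Cw_C\,\phi(x_C)\le\frac{7c_1}3\,\frac{\OPT_j}n.
\end{equation}

Now take any multiscale packing. Assign each ball $B=B(i,r)$ to the highest cell $C$ with $i\in C\subseteq B$, and let $k$ be its height. If $k<K-1$, the parent of $C$ contains a user outside $B$, so $r<16r_{k+1}$. If $k=K-1$, the same bound follows from $r\le\bar d$. By \eqref{eq:levels}, $\epsilon_B^{-2}\le4L^{14}w_C$.

Let $x_C$ be the total weight of the balls assigned to $C$. Each ball contains its cell, so $\sum_{C\ni v}x_C\le1$ for all $v$. The balls assigned to one cell intersect, so their values $\epsilon_B^{-2}$ differ pairwise by factors of at least four. Since $\phi$ is increasing,
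\[
\sum_{B\text{ assigned to }C}\epsilon_B^{-2}\phi(x_B)\le\frac{16}3L^{14}\,w_C\,\phi(x_C).
\]
Summing over $C$ and using \eqref{eq:allcells} gives $\Lambda\le13c_1L^{14}\,\OPT_j/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:packing}]
The lower bound follows from $\Lambda\ge nP$. For the upper bound, use the weights in \eqref{eq:dual}. By Lemma~\ref{lem:cells}, any family of disjoint cells has $\sum_Cw_C\le P$. The topmost marked cells are disjoint, so taking expectations gives $\sum_Cw_Cx_C\le P$.

Let $h=\lceil\log_4N\rceil$. By \eqref{eq:young}, $\phi(x)\le(n-1+\ln h)x+1/h$. Cells of equal height are disjoint, so the cells of height at least $K-h$ contribute at most $(n+\ln h)P$ to the right side of \eqref{eq:dual}. The remaining cells contribute at most
\[
nN\sum_{k<K-h}w_k\le\tfrac43\,nN4^{-h}w_{K-1}\le2nP.
\]
Hence $R\le(3n+\ln h)P$, and Proposition~\ref{prop:alg} completes the proof.
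\end{proof}

\subsection{Proof of Theorem~\ref{thm:grid}}
\begin{proof}[Proof of the lower bound]
Give a point $(v_1,v_2)\in\mathbb Z^2$ the new coordinates $(v_1+v_2,\,v_1-v_2)$. The lattice becomes the set of integer pairs of equal parity, and the grid distance becomes the maximum norm. For $k\ge1$, a \emph{tile} of height $k$ consists of the lattice points whose new coordinates lie in
\[
[2^ka,2^k(a+1))\times[2^kb,2^k(b+1)),\qquad a,b\in\mathbb Z.
\]
Such a tile $C$ has $4^k/2$ points. Its center is a lattice point at distance at least $2^{k-1}$ from its complement. Set $\beta_C=\epsilon_*2^{1-k}$, so that $\beta_C^{-2}=|C|/(2\epsilon_*^2)$.

Let $h=\lfloor\frac12\log_2m\rfloor$. Take as roots the tiles of height $h$ that lie inside the grid and avoid $j$. Tiles of this height have diameter less than $\sqrt m$, so the roots cover $(1-o(1))N$ users. The roots and their subtiles of heights $1,\dots,h-1$, all with weight $1/h$, form an admissible forest. With $\delta=\theta c_\theta$, inequality \eqref{eq:entropy} gives
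\[
(1-o(1))\,\frac{N}{2\epsilon_*^2}\bigl(1+\ln(\theta c_\theta h)\bigr)\le\left(\frac12+2\theta\right)\frac{\OPT_j}{n}.
\]
Since $\ln h\sim\ln\ln N$, the bound follows by letting $N\to\infty$ and then $\theta\to0$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Fix $\theta\in(0,1/10]$ and let $N$ be large. Implied constants may depend on $n$, $\epsilon_*$ and $\theta$. All random variables introduced below are independent.

\emph{Noise.} Each user $v$ draws $g_v\sim\mathcal N(0,\sigma_0^2I_n)$, where
\[
\sigma_0^2=\frac{\ln\ln N}{(1-8\theta)\,\epsilon_*^2}.
\]
For each $k\ge0$ with $2^k\le2m$, partition the grid into axis-parallel blocks of side $\lceil2^{k-1}\rceil$, truncated at the border. One user in each block, its \emph{hub}, draws a jump $\chi J$, where $J\sim l_\beta$ with $\beta=\theta\epsilon_*2^{-k}$ and $\chi\sim\mathrm{Bernoulli}(q)$. We set $q=1$ if $2^k<1/\theta$ or if the block is within distance $2^{k+1}$ of the border. Otherwise we set $q=1/\ln N$. Let $z_v$ be the sum of $g_v$ and all jumps drawn by $v$.

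At scale $k$ there are $O(N4^{-k})$ blocks, of which $O(m2^{-k})$ are near the border. A jump has second moment $O(q4^k)$. The total second moment of the jumps is therefore
\[
O(N)+\sum_kO\left(m2^k+\frac N{\ln N}\right)=O(N).
\]
It follows that $\E\|\sum_vz_v\|_2^2=nN\sigma_0^2+O(N)$.

\emph{Noise hidden from a coalition.} Fix $i$ and $A$. Let $r=d(i,A)$, $B=B(i,r)$ and $k=\lfloor\log_2r\rfloor$. The block of scale $k$ that contains $i$ has diameter less than $r$, so its hub lies in $B$. Let $\chi J$ be the jump of this block, and let $f$ be the density of
\[
Z=\sum_{v\in B}g_v+\chi J.
\]
We claim that $\ln f$ is $\epsilon'$-Lipschitz, where $\epsilon'=(1-\theta)\epsilon_*/r$.

We have $\theta\epsilon_*/r\le\beta\le2\theta\epsilon_*/r\le\epsilon'/2$, which proves the claim when $q=1$. Otherwise $r\ge1/\theta$ and $B$ does not reach the border, so $|B|=2r^2-2r+1\ge2(1-\theta)r^2$. With $\sigma^2=|B|\sigma_0^2$,
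\[
\sigma^2\left(\tfrac12\epsilon'^2-\beta\epsilon'-\beta^2\right)
\ge(1-\theta)(1-6\theta-7\theta^2)\,\epsilon_*^2\sigma_0^2\ge\ln\ln N.
\]
Also $\beta\sigma\ge\theta\epsilon_*\sigma_0\ge\sqrt n$ for large $N$. The claim now follows from Lemma~\ref{lem:jump}.

\emph{Protocol.} We use canceling masks on the edges, as in \cite{SBR}. For each edge $e$, one endpoint draws $\Delta_e\sim l_\eta$ and sends it to the other, where $\eta\in(0,1]$ is chosen below. The first endpoint adds the mask and the second subtracts it. Each user $v$ then announces
\[
y_v=u_v+z_v+\sum_{e\ni v}\pm\Delta_e,
\]
and the announcements are relayed along the edges to everyone. The estimate $\hat s=\sum_vy_v$ has error $nN\sigma_0^2+O(N)$ for every choice of $\eta$.

\emph{Privacy.} Keep $i$, $A$ and $B$ as above. The ball $B$ is connected and disjoint from $A$. Choose a spanning tree of $B$ rooted at the hub, and let $B_e$ be the set of users below the tree edge $e$. Condition on all the randomness except $(g_v)_{v\in B}$, the jump $\chi J$, and the masks on the tree. With the other users' inputs fixed, the view of $A$ is then a function of
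\[
Y=S_B+Z,\qquad Y_e=S_{B_e}+\sum_{v\in B_e}g_v\pm\Delta_e\quad(e\text{ in the tree}).
\]
Indeed, each announcement from $B$ is recovered from these subtree sums by taking differences and adding known terms.

Write $z=y-S_B$ and $z_e=y_e-S_{B_e}$. The joint density of these variables at $(y,(y_e))$ is
\[
f(z)\ \E\Bigl[\prod_el_\eta\Bigl(z_e-\sum_{v\in B_e}g_v\Bigr)\ \Big|\ Z=z\Bigr].
\]
Let $U=\sum_e\|\sum_{v\in B_e}g_v\|_2$. The product inside the expectation lies between $e^{-\eta U}$ and $e^{\eta U}$ times $\prod_el_\eta(z_e)$.

We next check that $M=\sup_z\E[e^U\mid Z=z]$ is finite. Let $g=\sum_{v\in B}g_v$, with density $\gamma$. Then
\[
f(z)\,\E[e^U\mid Z=z]=(1-q)\,\gamma(z)\,\E[e^U\mid g=z]+q\,\E\bigl[e^Ul_\beta(z-g)\bigr].
\]
The second term is at most $l_\beta(z)\,\E e^{U+\beta\|g\|_2}$. Given $g=z$, the vectors $g_v-z/|B|$ have a joint Gaussian law that does not depend on $z$. The first term is therefore at most a multiple of $\gamma(z)e^{N\|z\|_2}$, and hence at most a multiple of $l_\beta(z)$. These multiples may depend on $N$ but not on $z$. Since $f(z)\ge q\,l_\beta(z)\,\E e^{-\beta\|g\|_2}$, we conclude that $M<\infty$. Note that $M$ does not depend on $\eta$.

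By Jensen's inequality, the joint density lies between $M^{-\eta}$ and $M^\eta$ times $f(z)\prod_el_\eta(z_e)$. Changing $u_i$ by at most one moves $z$ and each $z_e$ by at most one. The privacy loss is therefore at most
\[
(1-\theta)\frac{\epsilon_*}{r}+\eta\,(N+2\ln M).
\]
There are finitely many pairs $(i,r)$, so one sufficiently small $\eta$ makes this at most $\epsilon_*/r$ for all of them. The protocol is then private, and
\[
\OPT_j\le\frac{nN\ln\ln N}{(1-8\theta)\,\epsilon_*^2}+O(N).
\]
Letting $N\to\infty$ and then $\theta\to0$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{KP} F. Koufogiannis and G. J. Pappas, ``Diffusing private data over networks,'' arXiv:1511.06253, 2015.
\bibitem{KHP} F. Koufogiannis, S. Han, and G. J. Pappas, ``Gradual release of sensitive data under differential privacy,'' \emph{Journal of Privacy and Confidentiality}, vol.~7, no.~2, pp.~23--52, 2016.
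\bibitem{ARNP} J. D. Andersson, L. Retschmeier, B. Nelson, and R. Pagh, ``Private lossless multiple release,'' in \emph{ICML}, 2025.
\bibitem{BNO} A. Beimel, K. Nissim, and E. Omri, ``Distributed private data analysis: Simultaneously solving how and what,'' in \emph{CRYPTO}, 2008.
\bibitem{CSS} T.-H. H. Chan, E. Shi, and D. Song, ``Optimal lower bound for differentially private multi-party aggregation,'' in \emph{ESA}, 2012.
\bibitem{GKMW} B. Ghazi, R. Kumar, P. Manurangsi, and S. Wang, ``Differential privacy on trust graphs,'' arXiv:2410.12045, 2024.
\bibitem{CEBM} E. Cyffers, M. Even, A. Bellet, and L. Massouli\'e, ``Muffliato: Peer-to-peer privacy amplification for decentralized optimization and averaging,'' arXiv:2206.05091, 2022.
\bibitem{CBPK} V. Chandrasekaran, S. Banerjee, D. Perino, and N. Kourtellis, ``Hierarchical federated learning with privacy,'' arXiv:2206.05209, 2022.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{TCC}, 2006.
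\bibitem{Christ} M. Christ, ``A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral,'' \emph{Colloquium Mathematicum}, vol.~60/61, pp.~601--628, 1990.
\bibitem{SCRCS} E. Shi, T.-H. H. Chan, E. Rieffel, R. Chow, and D. Song, ``Privacy-preserving aggregation of time-series data,'' in \emph{NDSS}, 2011.
\bibitem{LWMW} Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang, ``Purifying approximate differential privacy with randomized post-processing,'' preprint, 2025.
\bibitem{Kallenberg} O. Kallenberg, \emph{Foundations of Modern Probability}, 2nd ed. Springer, 2002, ch.~14.
\bibitem{Strassen} V. Strassen, ``An invariance principle for the law of the iterated logarithm,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~3, pp.~211--226, 1964.
\bibitem{HT} M. Hardt and K. Talwar, ``On the geometry of differential privacy,'' in \emph{STOC}, 2010.
\bibitem{SBR} C. Sabater, A. Bellet, and J. Ramon, ``An accurate, scalable and verifiable protocol for federated differentially private averaging,'' \emph{Machine Learning}, vol.~111, 2022.
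\end{thebibliography}

\end{document}
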